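# The Optimal Tolerance of Distributed Control Under a Global Balance Constraint With a Fixed Number of Communication Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much slack a hard, globally coupled constraint requires when the subsystems exchange only $K$ rounds of messages per sample. We consider identical controllable linear subsystems with bounded i.i.d. disturbances, local constraint sets of size $h$, and a balance constraint with full-rank input coupling. The network is large and has uniform polynomial or exponential volume growth. Apart from one borderline case, we determine the least mean slack per subsystem as $h\to\infty$, up to logarithmic factors or constants in the exponent. The lower bounds hold for all distributed controllers, including every prematurely terminated distributed model predictive control (DMPC) scheme. An explicit recursively feasible controller matches them. If the zero dynamics of the coupled output have spectral radius $\rho=1$ and largest peripheral Jordan block $m$, the critical network dimension is $2m-1$. If $\rho>1$, the slack can be made to vanish exactly when balls grow like $g^r$ with $K\log g\ge 2\log\rho$. For integrating tanks on a long path, with disturbance variance $\sigma^2$ and a shared budget equal to the mean demand, the optimal shortfall is $\exp(-(1+o(1))\sqrt K\,h/\sigma)$.

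## I. Introduction

Model predictive control must deliver an input within each sampling period, so its optimizer is often stopped early. The usual remedy is to accept a residual in the constraints and to tighten them by a corresponding tolerance [2], [3]. In a network, each iteration also costs a round of communication.

Globally coupled constraints make this cost acute, because a single constraint involves all subsystems. They can be handled by optimizing one subsystem at a time [4], or by running consensus on local copies of the multiplier [5], [6]. Su, Shi and Sun [1] combine primal-dual gradient dynamics with Laplacian consensus, and stop once each subsystem meets a local tolerance. Such analyses give iteration counts that suffice for a particular solver. They leave open the question behind early termination: *with $K$ rounds per sample and an arbitrarily large network, how small can the tolerance be for any scheme at all?* Persistent disturbances are essential to this question, since without them the network could coordinate once and follow its plan.

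The closest limits concern other restrictions. Bamieh et al. [7] and Tegling et al. [8] find dimension-dependent variance laws for linear local feedback on lattices. Kanoria, Montanari, Tse and Zhang [9] study the backup needed by scalar storage units on one- and two-dimensional grids. Their controller sees the entire state, and their bottleneck is line capacity. Kanoria [10] finds a related dependence on dimension in centralized dynamic matching. Finite information speed is a standard model in linear distributed control [11], but we know of no earlier characterization of its cost under a hard global constraint.

We answer the question for balance constraints under i.i.d. disturbances, when the local constraint sets are large and the network has uniform volume growth. The contributions are the following.

1. We prove a lower bound for all nonlinear, randomized controllers with unlimited messages. It rests on a bias that acts on all disturbances but is difficult for any one subsystem to detect.
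2. We construct a matching controller and classify the optimal tolerance by the invariant zeros of the coupled output and the growth of the graph. For unstable zeros this gives an exact threshold on $K$. It is an analogue, for communication speed, of a data-rate theorem [12], and it has the form of the Kesten–Stigum condition [13].
3. We treat the one-sided budget constraint for integrating tanks at critical load, and find the exact exponent on paths. An isolated store needs backup of order $1/h$ [9]. A single exchange per sample makes it exponentially small, and $K$ exchanges multiply the exponent by exactly $\sqrt K$.

Section II gives the preliminaries and Section III formulates the problem. Section IV contains the main results. Section V describes the algorithm, and Section VI proves its recursive feasibility and stability. Examples and conclusions follow in Sections VII and VIII.

Norms are Euclidean or spectral, and logarithms are natural. A bar denotes the average over subsystems. Positive constants $c,C$ may change from line to line. They, and the constants in $\asymp$ and $\Theta$, may depend on the plant, the disturbance law, $K$ and the growth parameters. They do not depend on $h$, the network size, or any time horizon.

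## II. Preliminaries

### A. Graph Theory

Let $\mathcal G_l$ be a connected undirected graph on $l$ vertices. Let $\mathcal B_i(r)$ be the set of vertices within distance $r$ of vertex $i$.

*Definition 1:* A family $(\mathcal G_l)$ has *growth* $V$ if there are $c_0>0$, $C_0\ge1$ and $r_l\to\infty$ such that, for all $i$ and integers $r$,
$$
|\mathcal B_i(r)|\le C_0V(r)\quad(r\ge1),\qquad |\mathcal B_i(r)|\ge c_0V(r)\quad(1\le r\le r_l).
$$

We assume throughout that $V(r)=r^d$ with $d\ge1$, or $V(r)=g^r$ with $g>1$. Paths and $d$-dimensional grids are of the first kind. For integers $g\ge2$, the $(g+1)$-regular graphs with girth tending to infinity are of the second kind.

### B. A Stopped Change of Measure

Let $I$ be a finite ordered set. Under a law $P$, let $(w_\alpha)_{\alpha\in I}$ be independent vectors with mean zero, covariance $\Sigma$ and norm at most one. All other primitive random variables are called *external* and are independent of these.

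Fix vectors $\theta_\alpha$ with $\|\theta_\alpha\|\le1/2$, and a finite indexed family of sets $S\subseteq I$ with barriers $b_S\ge0$. In the order of $I$, define
$$
L_S^\alpha=\sum_{\alpha'\in S,\ \alpha'<\alpha}\ell_{\alpha'},\qquad
\chi_\alpha=\mathbf 1\{|L_S^\alpha|\le b_S\text{ for all }S\ni\alpha\},\qquad
\ell_\alpha=\log(1+\chi_\alpha\theta_\alpha^{\mathrm T}w_\alpha).
$$
Put $dQ/dP=\exp\sum_\alpha\ell_\alpha$. Thus a variable is biased unless some set containing it has already accumulated too much evidence.

*Lemma 1:* $Q$ is a probability law equivalent to $P$, with the same law for the external variables. Moreover:

1. $\mathbb E_Qw_\alpha=Q(\chi_\alpha=1)\,\Sigma\theta_\alpha$.
2. If $F$ is an integrable vector function of $(w_\alpha)_{\alpha\in S}$ and the external variables, then
$$
\|\mathbb E_QF-\mathbb E_PF\|\le(e^{b'_S}-1)\,\mathbb E_P\|F\|,\qquad b_S'=b_S+2\max_{\alpha\in S}\|\theta_\alpha\|.
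$$
3. The $Q$-conditional mean $\kappa_\alpha$ of $\ell_\alpha$, given the earlier variables, satisfies
$$
0\le\kappa_\alpha\le\tfrac12\theta_\alpha^{\mathrm T}\Sigma\theta_\alpha+\|\theta_\alpha\|^3\le\|\theta_\alpha\|^2 .
$$
For every fixed $J\subseteq I$ with $\sum_{\alpha\in J}\|\theta_\alpha\|^2\le E$,
$$
Q\Big(\Big|\sum_{\alpha\in J}(\ell_\alpha-\kappa_\alpha)\Big|>\lambda\Big)\le2e^{-\lambda^2/(8E)}. \tag{1}
$$

*Proof.* Each $\chi_\alpha$ depends only on earlier variables. Hence $e^{\ell_\alpha}$ is a positive conditional density for $w_\alpha$. This proves the opening assertion and item 1.

We have $|\ell_\alpha|\le2\|\theta_\alpha\|$. The last nonzero term of $\sum_{\alpha\in S}\ell_\alpha$ is added to a partial sum of modulus at most $b_S$. Therefore $|\sum_{\alpha\in S}\ell_\alpha|\le b'_S$ always.

With the variables in $S$ frozen, $\prod_{\alpha\notin S}e^{\ell_\alpha}$ integrates to one, as is seen by integrating the remaining variables in reverse order. The marginal density of $Q$ on $S$ and the external variables thus lies in $[e^{-b_S'},e^{b_S'}]$. This proves item 2.

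The bounds on $\kappa_\alpha$ follow from $x\le(1+x)\log(1+x)\le x+x^2/2+|x|^3$ for $|x|\le1/2$. The Azuma–Hoeffding inequality [14] states that a sum of martingale differences, with conditional ranges of lengths $a_k$, exceeds $\lambda$ in modulus with probability at most $2\exp(-2\lambda^2/\sum a_k^2)$. Lengths $4\|\theta_\alpha\|$ give (1). ∎

## III. Problem Formulation

Each vertex carries a subsystem
$$
x_i(t+1)=Ax_i(t)+Bu_i(t)+w_i(t),\qquad y_i(t)=\Phi^xx_i(t)+\Phi^uu_i(t), \tag{2}
$$
with $x_i(t)\in\mathbb R^n$ and $x_i(0)=0$. The output $y_i$ is its use of the shared resources, measured from the nominal value.

*Assumption 1:* $(A,B)$ is controllable and $\Phi^u$ has full row rank. The sets $\mathcal X$ and $\mathcal U$ are compact neighborhoods of the origin.

*Assumption 2:* The $w_i(t)$ are i.i.d. over $i$ and $t$, with mean zero, $\|w_i(t)\|\le1$ and covariance $\Sigma\succ0$.

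The local and globally coupled constraints are
$$
x_i(t)\in h\mathcal X,\qquad u_i(t)\in h\mathcal U,\qquad \sum_{i=1}^ly_i(t)=\sum_{i=1}^lv_i(t). \tag{3}
$$
Here $h$ measures the local constraint sets relative to the disturbances. The slack $v_i(t)$ is chosen by subsystem $i$. It is the part of the imbalance that this subsystem declares as a residual, or covers from a private backup.

At each sample, the subsystems measure their own states, exchange $K\ge1$ rounds of messages with their neighbors, and apply their inputs. By induction, the only disturbances that can influence subsystem $i$ at time $t$ are those indexed by
$$
\mathcal C(i,t)=\{(j,\tau):\ 0\le\tau<t,\ \operatorname{dist}(i,j)\le K(t-\tau)\}.
$$

*Definition 2:* A controller is *admissible* if (3) holds almost surely at all times, and each $(u_i(t),v_i(t))$ is a measurable function of the disturbances in $\mathcal C(i,t)$ and an independent shared random seed. Its *tolerance* is
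$$
\epsilon=\liminf_{t\to\infty}\frac1t\sum_{\tau<t}\epsilon(\tau),\qquad \epsilon(\tau)=\frac1l\sum_i\mathbb E\|v_i(\tau)\|.
$$
The infimum over admissible controllers is denoted by $\epsilon_l^*(h)$.

*Remark 1:* The controller may know the graph and the disturbance law, and may use unlimited memory and message sizes. Consensus-based primal-dual schemes such as [1] use local variables $\gamma_i$ that sum to zero. The residual $v_i=y_i-\gamma_i$ then satisfies the last equation in (3). Any such scheme that keeps the local constraints and has local residuals at most $\epsilon$ after $K$ rounds must therefore have $\epsilon\ge\epsilon^*_l(h)$.

*Remark 2:* It matters that (3) is a hard constraint. If one asked only that $\bar y(t)$ be small with high probability under the nominal law, independent controllers and the law of large numbers would suffice.

## IV. Main Results

### A. The Zero-Dynamics Form

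Let $\Phi^\dagger$ be a right inverse of $\Phi^u$, and let the columns of $W$ be a basis of $\ker\Phi^u$. Every input can be written as
$$
u_i=\Phi^\dagger(y_i-\Phi^xx_i)+W\nu_i. \tag{4}
$$
With $A_0=A-B\Phi^\dagger\Phi^x$, $B_1=B\Phi^\dagger$ and $B_2=BW$, the dynamics become
$$
x_i(t+1)=A_0x_i(t)+B_1y_i(t)+B_2\nu_i(t)+w_i(t).
$$

Let $\mathcal R$ be the controllable subspace of $(A_0,B_2)$. Choose $\Pi$ with orthonormal rows and kernel $\mathcal R$, and put $Z=\Pi A_0\Pi^{\mathrm T}$. Then $\Pi A_0=Z\Pi$, and $z_i=\Pi x_i$ satisfies
$$
z_i(t+1)=Zz_i(t)+\Pi B_1y_i(t)+\Pi w_i(t). \tag{5}
$$
The eigenvalues of $Z$ are the invariant zeros of (2). If $y_i=u_i$, one may take $Z=A$.

Let $\rho$ be the spectral radius of $Z$, with $\rho=0$ if $\mathcal R=\mathbb R^n$. For $\rho>0$, let $m$ be the size of the largest Jordan block with an eigenvalue of modulus $\rho$. Then $\|Z^s\|\asymp(s+1)^{m-1}\rho^s$.

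### B. A Lower Bound for All Controllers

*Theorem 1:* Suppose Assumptions 1 and 2 hold and $\rho>0$. Let $T\ge1$ and $\vartheta_0,\dots,\vartheta_{T-1}\in[0,1/2]$, and put
$$
E_s=\sum_{r=s+1}^{T-1}V(K(r-s))\,\vartheta_r^2,\qquad \Lambda_s=1+\log V(K(T-s)).
$$
For every $l$ and $h$, the tolerance of every admissible controller satisfies
$$
c\sum_{s<T}\vartheta_s\|Z^s\|\le h+\epsilon\sum_{s<T}\|Z^s\|(e^{b_s}-1),\qquad b_s=C\big(E_s+\sqrt{E_s\Lambda_s}\big). \tag{6}
$$

*Proof.* Assume $\epsilon<\infty$. The norm of a matrix is at most the sum of the norms of its rows. Hence some coordinate vector $\xi$ satisfies
$$
\sum_{s<T}\vartheta_s\|\xi^{\mathrm T}Z^s\|\ge\frac1n\sum_{s<T}\vartheta_s\|Z^s\|.
$$

Fix $t\ge T$. For $0\le r<T$, index the disturbance $w_j(t-1-r)$ by $(j,r)$, and call $r$ its lag. Order the indices by decreasing lag and then by $j$. Set
$$
\theta_{(j,r)}=\vartheta_r\,\Pi^{\mathrm T}(Z^r)^{\mathrm T}\xi\,\big/\,\|\xi^{\mathrm T}Z^r\|,
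$$
with value zero if the denominator vanishes. Among these disturbances, $v_i(t-1-s)$ depends only on those in
$$
S(i,s)=\{(j,r):\ s<r<T,\ \operatorname{dist}(i,j)\le K(r-s)\}.
$$
The sum of $\|\theta_\alpha\|^2$ over this set is at most $C_0E_s$. Give the set the barrier $C_0E_s+\sqrt{8C_0E_s\Lambda'_s}$, where
$$
\Lambda_s'=\log\big(8C_0V(K(T-s))(T-s)^2\big)\le C\Lambda_s,
$$
and construct $Q$ by Lemma 1.

By item 3 of the lemma, any fixed partial sum over $S(i,s)$ exceeds its barrier in modulus with $Q$-probability at most $2e^{-\Lambda'_s}$. For each $s$, an index $\alpha$ belongs to at most $C_0V(K(T-s))$ of the sets $S(i,s)$. Consequently
$$
Q(\chi_\alpha=0)\le\sum_{s<T}\frac1{4(T-s)^2}<\frac12 .
$$
Items 1 and 2 now give
$$
\xi^{\mathrm T}Z^s\Pi\,\mathbb E_Q\bar w(t-1-s)\ge\tfrac12\lambda_{\min}(\Sigma)\,\vartheta_s\|\xi^{\mathrm T}Z^s\|,
$$
$$
\|(\mathbb E_Q-\mathbb E_P)\bar v(t-1-s)\|\le(e^{b_s}-1)\,\epsilon(t-1-s).
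$$
In the second bound, the term $2\max\|\theta_\alpha\|\le2\sqrt{C_0E_s}$ has been absorbed in $b_s$.

The constraints hold almost surely under both laws. Averaging (5) and using $\bar y=\bar v$ yields
$$
\bar z(t)=Z^T\bar z(t-T)+\sum_{s<T}Z^s\Pi\big(B_1\bar v(t-1-s)+\bar w(t-1-s)\big), \tag{7}
$$
where $Z^T$ is the $T$th power. Apply $\xi^{\mathrm T}(\mathbb E_Q-\mathbb E_P)$ to (7). The left side is at most $Ch$. The first term on the right contributes zero, because it depends only on external variables. Therefore
$$
c\sum_{s<T}\vartheta_s\|Z^s\|\le h+\sum_{s<T}\|Z^s\|(e^{b_s}-1)\,\epsilon(t-1-s).
$$
The coefficients do not depend on $t$. Averaging over $t$ and taking the lower limit proves (6). ∎

### C. Spreading the Imbalance

Suppose $\rho\ge1$. The controller lets every subsystem that has heard of a disturbance carry an equal share of its effect. It uses slack to remove that effect only after the disturbance has been averaged with many others. We design a linear target and then clip it, a device also used for scalar storage in [9].

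Fix $T\ge1$, put $N=2nT$, and define
$$
\phi(q)=\prod_\mu\Big(1-\frac1T\sum_{s=T}^{2T-1}(\mu q)^s\Big)=\sum_s\phi_sq^s,\qquad Y_s=\sum_{r\le s}\phi_rZ^{s-r}.
$$
The product runs over the nonzero eigenvalues of $Z$, with multiplicity, so its coefficients are real. Expanding it shows that
$$
\phi_0=1,\qquad \phi_s=0\ \ (0<s<T\text{ or }s\ge N),\qquad |\phi_s|\le\frac{2^n\rho^s}{T}\ \ (s\ge1),\qquad \sum_s|\phi_s|\rho^{-s}\le2^n. \tag{8}
$$
Each factor vanishes at $q=1/\mu$, so $\det(I-qZ)$ divides $\phi(q)$. Hence $\sum_sY_sq^s=\phi(q)(I-qZ)^{-1}$ is a polynomial of degree less than $N$, and
$$
Y_0=I,\qquad Y_{s+1}=ZY_s+\phi_{s+1}I,\qquad \|Y_s\|\le C(s+1)^{m-1}\rho^s. \tag{9}
$$

Write $V_s=V(K(s+1))$ and assume $r_l\ge KN$. For $s<N$, let
$$
M_s(i,j)=\frac{\mathbf 1\{\operatorname{dist}(i,j)\le K(s+1)\}}{|\mathcal B_j(K(s+1))|}.
$$
Definition 1 gives
$$
\sum_iM_s(i,j)=1,\qquad\sum_jM_s(i,j)\le C,\qquad\sum_jM_s(i,j)^2\le C/V_s. \tag{10}
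$$

All signals are zero at negative times. With $\omega_{i,s}(t)=\sum_jM_s(i,j)\,\Pi w_j(t-1-s)$, define
$$
\hat\zeta_i(t)=\sum_{s<N}Y_s\,\omega_{i,s}(t),\qquad \hat\psi_i(t)=\sum_{s<N}\phi_{s+1}\,\omega_{i,s}(t). \tag{11}
$$
For a clipping level $h'>0$, put
$$
\zeta_i=\hat\zeta_i\,\mathbf 1\{\|\hat\zeta_i\|\le h'\},\qquad \Delta_i=\hat\zeta_i-\zeta_i, \tag{12}
$$
$$
\begin{aligned}
f_i(t)&=A_0\Pi^{\mathrm T}\zeta_i(t)+w_i(t)-\Pi^{\mathrm T}\zeta_i(t+1),\\
\psi_i(t)&=\Delta_i(t+1)-Z\Delta_i(t)-\hat\psi_i(t).
\end{aligned} \tag{13}
$$

The state tracks $\Pi^{\mathrm T}\zeta_i$ by deadbeat control. Choose matrices $P_k,D_k,H_k$ such that
$$
P_0=I,\qquad P_{k+1}=A_0P_k+B_1D_k+B_2H_k,\qquad P_n=0,\qquad D_k\mathcal R=0. \tag{14}
$$
They exist by controllability. Steer each vector of a basis of $\mathcal R$ to zero in $n$ steps using $\nu$ alone, and each vector of a basis of $\mathcal R^\perp$ using $(y,\nu)$. The controller is (4) with
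$$
y_i(t)=\sum_{k<n}D_kf_i(t-1-k),\quad \nu_i(t)=\sum_{k<n}H_kf_i(t-1-k),\quad v_i(t)=\sum_{k<n}D_k\Pi^{\mathrm T}\psi_i(t-1-k). \tag{15}
$$
Theorem 5 shows that it is admissible when $h'=c_1h\ge1$, for a suitable constant $c_1$. Its proof does not use the estimates below.

*Theorem 2:* Suppose Assumptions 1 and 2 hold, $\rho\ge1$, $r_l\ge KN$ and $h'=c_1h\ge1$. There is $c_2>0$ such that, for any integer $R\in[0,N)$ with $\sum_{s<R}(s+1)^{m-1}\rho^s\le c_2h$, the controller (15) satisfies
$$
\sup_{i,t}\mathbb E\|v_i(t)\|\le\frac CT\Big(\sum_{s=T-1}^{N-1}\frac{\rho^{2s}}{V_s}\Big)^{1/2}+C(h+\Gamma)\,e^{-ch^2/\Gamma^2}, \tag{16}
$$
where $\Gamma^2=\sum_{s=R}^{N-1}(s+1)^{2m-2}\rho^{2s}/V_s$.

*Proof.* By (13) and (15), it suffices to bound $\mathbb E\|\hat\psi_i(t)\|$ and $\mathbb E\|\Delta_i(t)\|$.

The vector $\hat\psi_i(t)$ is a sum of independent centered terms. By (10), its second moment is at most $C\sum_s\phi_{s+1}^2/V_s$. Together with (8), this gives the first term of (16).

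For small $c_2$, the lags $s<R$ contribute at most $h'/2$ to $\|\hat\zeta_i(t)\|$, by (9) and (10). Let $F$ be the contribution of the other lags. Then
$$
\|\Delta_i(t)\|\le2\|F\|\,\mathbf 1\{\|F\|>h'/2\}.
$$
Hoeffding's inequality, applied to each coordinate, gives $P(\|F\|>\lambda)\le2n\,e^{-c\lambda^2/\Gamma^2}$. Integrating this tail gives the second term. ∎

### D. The Optimal Tolerance

*Theorem 3:* Suppose Assumptions 1 and 2 hold, $K$ is fixed, and the graphs have growth $V$. For all sufficiently large $h$ and all $l\ge l_0(h)$, the optimal tolerance is as follows. The lower bounds hold for every $l$.

| Case | Zeros | Growth | $\epsilon_l^*(h)$ |
|---|---|---|---|
| 1 | $\rho<1$ | any | $0$ |
| 2 | $\rho=1$ | $r^d$, $d<2m-1$ | between $c\,h^{-a}(\log h)^{-(a+1)/2}$ and $C\,h^{-a}(\log h)^{a/2}$ |
| 3 | $\rho=1$ | $r^d$, $d=2m-1$ | $\exp(-\Theta(h))$ |
| 4 | $\rho=1$ | $r^d$, $d>2m-1$ | $\exp(-\Theta(h^{(d+1)/m}))$ |
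| 5 | $\rho=1$ | $g^r$ | $\exp(-\exp\Theta(h^{1/m}))$ |
| 6 | $\rho>1$ | $g^r$, $g^K>\rho^2$ | $\exp\big(-\Theta\big((h/(\log h)^{m-1})^{\beta}\big)\big)$ |
| 7 | $\rho>1$ | $g^r$, $g^K=\rho^2$ | at most $C\,h^{-1/(2m)}$ |
| 8 | $\rho>1$ | $r^d$, or $g^r$ with $g^K<\rho^2$ | $\Theta(1)$ |

Here $a=(d+1)/(2m-1-d)$ and $\beta=K\log g/\log\rho$. In particular, for $\rho>1$,
$$
\lim_{h\to\infty}\limsup_{l\to\infty}\epsilon^*_l(h)=0
\quad\Longleftrightarrow\quad
V(r)=g^r\ \text{ and }\ K\log g\ge2\log\rho . \tag{17}
$$

*Proof.* **Case 1.** The pair $(A_0,B_2)$ is stabilizable. Take $y_i=v_i=0$ and a stabilizing local feedback for $\nu_i$. States and inputs are then bounded by a constant, so (3) holds for large $h$.

**Lower bounds in Cases 2–6.** We specify $\vartheta_s$ and take the least $T\ge4$ for which the left side of (6) is at least $2h$. Then
$$
\epsilon\ge h\,e^{-\max_sb_s}\Big/\sum_{s<T}\|Z^s\|. \tag{18}
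$$

In Case 2, take $\vartheta_s=\vartheta=(T^{d+1}\log T)^{-1/2}$. Then $E_s\le C/\log T$ and $\Lambda_s\le C\log T$, so $b_s\le C$. The choice of $T$ gives $\vartheta T^m\asymp h$, that is, $T^{(2m-1-d)/2}\asymp h\sqrt{\log h}$. By (18), $\epsilon\ge c\vartheta$, which is the stated bound.

In Case 3, take $\vartheta_s=\frac12(s+1)^{-m}$. Then $\log T\asymp h$ and $E_s\le C\sum_{r<T}(r+1)^{d-2m}\le C\log T$. Hence $b_s\le C\log T$, and (18) gives $\epsilon\ge e^{-Ch}$.

In Cases 4–6, take $\vartheta_s=1/2$. Then $\sum_{s<T}\|Z^s\|\asymp h$, so $\epsilon\ge c\,e^{-\max b_s}$. The stated bounds follow from these estimates:

- In Case 4, $T\asymp h^{1/m}$ and $b_s\le CT^{d+1}$.
- In Case 5, $T\asymp h^{1/m}$ and $b_s\le Cg^{KT}$.
- In Case 6, $\rho^T\asymp h/(\log h)^{m-1}$ and $b_s\le Cg^{KT}=C\rho^{\beta T}$.

**Upper bounds in Cases 2–7.** We apply Theorem 2. For $\rho=1$ and $V(r)=r^d$, the first term of (16) is at most $CT^{-(d+1)/2}$.

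In Case 2, take $R=0$, so that $\Gamma^2\le CT^{2m-1-d}$. Let $T$ be the largest integer with $T^{2m-1-d}\le c'h^2/\log h$. For small $c'$, the second term of (16) is at most $Ch^{-a}$. The first term is at most $Ch^{-a}(\log h)^{a/2}$.

In Case 3, take $R=0$ and $T=\lceil e^h\rceil$. Then $\Gamma^2\le Ch$, and both terms are at most $e^{-ch}$.

In Cases 4–6, take the largest $R$ with $\sum_{s<R}(s+1)^{m-1}\rho^s\le c_2h$. Uniformly in $N$, the following estimates hold:

- In Case 4, $R\asymp h^{1/m}$ and $\Gamma^2\le CR^{2m-1-d}$, so $h^2/\Gamma^2\ge ch^{(d+1)/m}$.
- In Case 5, $R\asymp h^{1/m}$ and $\Gamma^2\le CR^{2m-2}g^{-KR}$, so $h^2/\Gamma^2\ge cg^{KR}$.
- In Case 6, $R^{m-1}\rho^R\asymp h$ and $\Gamma^2\le Ch^2g^{-KR}$, so $h^2/\Gamma^2\ge c\,(h/(\log h)^{m-1})^\beta$.

In each of these cases the first term of (16) tends to zero as $T\to\infty$. A large $T$ therefore gives the stated bound.

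In Case 7, take $R=0$ and $T=\lceil h^{1/m}\rceil$. The first term is at most $CT^{-1/2}$. The second is negligible, since $\Gamma^2\le Ch^{2-1/m}$.

**Case 8.** There is $\rho_1\in(1,\rho)$ with $V(Kk)\le C\rho_1^{2k}$. Bias only the oldest lag: let $\vartheta_{T-1}=\vartheta$, chosen so that the left side of (6) equals $2h$. Then $\vartheta\asymp h/\|Z^{T-1}\|$.

For fixed $h$, we have $\vartheta\sqrt T\rho_1^T\to0$ as $T\to\infty$. For large $T$, therefore, $\vartheta\le1/2$, every $b_s$ is at most one, and
$$
e^{b_{T-1-k}}-1\le C\vartheta\sqrt k\,\rho_1^k .
$$
Since $\|Z^{T-1-k}\|\le C\rho^{-k}\|Z^{T-1}\|$, inequality (6) gives
$$
2h\le h+C\epsilon h\sum_{k\ge1}\sqrt k\,(\rho_1/\rho)^k .
$$
Hence $\epsilon\ge c$. Conversely, a stabilizing local feedback for $(A,B)$, with $v_i=y_i$, has tolerance at most $C$.

Cases 6–8 together give (17). ∎

### E. Tanks Under a Shared Budget

We now consider a one-sided coupled constraint, like the bound on total inflow in [1]. Let
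$$
x_i(t+1)=x_i(t)+u_i(t)+w_i(t),\qquad|x_i|\le h,\qquad|u_i|\le2h,\qquad \operatorname{Var}w_i(t)=\sigma^2 .
$$
The budget equals the total mean demand, and $u_i$ is the inflow in excess of the mean demand. The constraint is
$$
\sum_iu_i(t)\le\sum_iv_i(t),\qquad v_i(t)\ge0, \tag{19}
$$
so $v_i$ is a shortfall, and unused budget costs nothing. Let $\epsilon_l^+(h)$ be the optimal tolerance when (19) replaces the balance constraint. We keep $\epsilon^*_l(h)$ for the balance constraint with $y_i=u_i$. Replacing $v_i$ by its positive part shows that $\epsilon_l^+\le\epsilon_l^*$.

*Theorem 4:* Suppose Assumption 2 holds and $K$ is fixed.

1. On graphs of growth $V$, $\epsilon^+_l(h)$ satisfies the estimates of Theorem 3 with $\rho=m=1$.
2. On paths, for every $\eta\in(0,1)$, all sufficiently large $h$ and all $l\ge l_0(h)$,
$$
e^{-(1+\eta)\sqrt K\,h/\sigma}\ \le\ \epsilon_l^+(h)\ \le\ \epsilon_l^*(h)\ \le\ e^{-(1-\eta)\sqrt K\,h/\sigma}. \tag{20}
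$$

*Proof.* **Item 1.** Use the law $Q$ from the proof of Theorem 1 with $\theta_{(j,r)}=-\vartheta_r$. By (19),
$$
-2h\le\bar x(t)-\bar x(t-T)\le\sum_{s<T}(\bar v+\bar w)(t-1-s).
$$
Taking $Q$-expectations and averaging over $t$ gives
$$
\tfrac12\sigma^2\sum_{s<T}\vartheta_s\le2h+\epsilon\sum_{s<T}e^{b_s}.
$$
This yields (18), which is all that the lower bounds in Cases 3–5 require. The upper bounds follow from $\epsilon^+_l\le\epsilon^*_l$.

**Item 2, upper bound.** Here (15) reads $u_i(t)=-f_i(t-1)$, and $x_i(t)=\zeta_i(t-1)+w_i(t-1)$. The local constraints therefore hold with $h'=h-1$. The balance constraint holds for every $h'$, by Theorem 5. Also $0\le Y_s\le1$ and $N=2T$.

Consider a subsystem farther than $2KN$ from both ends of the path. Its row of $M_s$ has $n_s=2K(s+1)+1$ nonzero entries, each equal to $1/n_s$. Put $\lambda=2\sqrt K/\sigma$. For $|x|\le\lambda$, Taylor's theorem gives $\log\mathbb Ee^{xw}\le\sigma^2x^2/2+C|x|^3$. Hence
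$$
\log\mathbb E\,e^{\pm\lambda\hat\zeta_i(t)}\le\sum_{s<2T}\Big(\frac{\sigma^2\lambda^2}{2n_s}+\frac C{n_s^2}\Big)\le\log T+C .
$$
Markov's inequality and integration of the tail give $\mathbb E|\Delta_i(t)|\le ChTe^{-\lambda h}$. As in Theorem 2, $\mathbb E|\hat\psi_i(t)|\le C/T$. With $T=\lceil e^{\lambda h/2}\rceil$ we obtain
$$
\mathbb E|v_i(t)|\le Ch\,e^{-\sqrt K\,h/\sigma}.
$$
The number of remaining subsystems, and their slacks, are bounded independently of $l$. Their contribution vanishes as $l\to\infty$.

**Item 2, reduction to balance.** We show that $\epsilon_l^*\le2\epsilon^+_l$ on a path. The argument is variable elimination, as in nonserial dynamic programming [15].

Fix a controller for (19), a time $t$ and the seed. Write $\mathcal C_i=\mathcal C(i,t)$. Each disturbance belongs to $\mathcal C_i$ for an interval of values of $i$. Put $F_0=0$, and for $1\le i<l$ let
$$
F_i=\operatorname*{ess\,inf}_{(w_\alpha):\ \alpha\in\mathcal C_i\setminus\mathcal C_{i+1}}\big(F_{i-1}+v_i-u_i\big).
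$$
Since $v_i-u_i\ge-2h$, each $F_i$ is finite almost surely. It depends only on the disturbances in $\mathcal C_i\cap\mathcal C_{i+1}$. The eliminated variables occur in no later term. By (19), Fubini's theorem and induction,
$$
F_i+\sum_{j>i}(v_j-u_j)\ge0\quad\text{almost surely}.
$$

Set $\delta_i=F_{i-1}+v_i-u_i-F_i$ for $i<l$, and $\delta_l=F_{l-1}+v_l-u_l$. Each $\delta_i$ is nonnegative and depends only on $\mathcal C_i$. Moreover, $\sum_iu_i=\sum_i(v_i-\delta_i)$. Thus $(u_i,v_i-\delta_i)$ is admissible for the balance constraint.

Since $|\sum_{\tau<t}\mathbb E\bar u(\tau)|=|\mathbb E\bar x(t)|\le h$, the cumulative means of $\bar\delta$ and $\bar v$ differ by at most $h$. The new tolerance is therefore at most twice the old one.

**Item 2, lower bound under balance.** Fix a large $T$ and $t\ge T$. Suppose $\mathbb E_P\bar x(t)\ge0$; otherwise reverse the sign of the bias. With the indexing and order of Theorem 1, apply Lemma 1 to
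$$
\theta_{(j,r)}=\vartheta_r=\min\Big\{\frac12,\ \frac1{\sigma\sqrt K\,(r+1)}\Big\}.
$$
Use the enlarged sets and the barriers
$$
S(i,s)=\{(j,r):s<r<T,\ |i-j|\le Kr\},\qquad b_s=\log\frac T{s+1}+\eta\log T .
$$

We claim that $Q(\chi_\alpha=0)\to0$ as $T\to\infty$, uniformly in $\alpha=(j,r)$, $t$ and $l$. An index of lag zero belongs to no set, so let $r\ge1$.

The sets containing $\alpha$ have $s<r$ and $|i-j|\le Kr$. Their indices preceding $\alpha$ form a set $J_i$ that does not depend on $s$. Their smallest barrier is $\log(T/r)+\eta\log T$. By item 3 of Lemma 1,
$$
0\le\sum_{\alpha'\in J_i}\kappa_{\alpha'}\le\sum_{k=r}^{T-1}(2Kk+1)\big(\tfrac12\sigma^2\vartheta_k^2+\vartheta_k^3\big)\le\log\frac Tr+C .
$$

It remains to bound the centered sums. The sum of $\theta_{\alpha'}^2$ over $J_j$ is at most $C\log T$. Each of $J_i\setminus J_j$ and $J_j\setminus J_i$ has at most $Kr$ indices at each lag $k\ge r$. The corresponding sum over either set is thus at most $Kr\sum_{k\ge r}\vartheta_k^2\le C$.

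Apply (1) to all these sets with $\lambda=\frac14\eta\log T$. Outside an event of probability at most
$$
2T^{-c\eta^2}+CT\,e^{-c\eta^2(\log T)^2},
$$
every centered sum over a set $J_i$ has modulus at most $\frac34\eta\log T$. For large $T$ no barrier is then exceeded, which proves the claim.

By the choice of sign, $(\mathbb E_Q-\mathbb E_P)\bar x(t)\le h$. Equation (7) and items 1 and 2 of Lemma 1 give
$$
(1-o(1))\,\sigma^2\sum_{r<T}\vartheta_r\le h+\sum_{s<T}e^{b_s+1}\,\epsilon(t-1-s).
$$
Averaging over $t$ yields
$$
(1-o(1))\frac\sigma{\sqrt K}\log T\le h+C\epsilon\,T^{1+\eta}\log T .
$$
Take $T=\lceil\exp((1+\eta)\sqrt K\,h/\sigma)\rceil$. For large $h$ we obtain $\epsilon\ge c\,\eta\exp(-(1+\eta)^2\sqrt K\,h/\sigma)$. Since $\eta$ is arbitrary and $\epsilon^+_l\ge\epsilon^*_l/2$, this proves (20). ∎

## V. Algorithm Description

### A. The Distributed Controller

The controller is a clipped disturbance-feedback policy with horizon $N$. Affine policies of this type are standard in robust predictive control [16]. Here the coefficients are explicit, so no online optimization is needed.

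**Algorithm 1** (subsystem $i$ at sample $t$)

1. Measure $x_i(t)$ and recover $w_i(t-1)$ from (2).
2. For $K$ rounds, forward the disturbance records of the last $N$ samples to all neighbors.
3. Form the averages $\omega_{i,s}(t)$ and evaluate (11) and (12).
4. Compute $f_i(t-1)$ and $\psi_i(t-1)$ from (13).
5. Apply the input and slack given by (4) and (15).

The horizon can be long. The proof of (20) uses $N$ of order $e^{\sqrt K h/\sigma}$.

### B. An Implementation With Short Messages

For polynomial growth, the orders in Theorem 3 can be attained with $O(\log N)$ vectors per message.

For each $r=1,2,4,\dots$ with $4r\le KN$, choose offline a maximal set of centers at pairwise distances greater than $2r$. Grow a breadth-first forest from them. Each tree has depth at most $2r$ and contains the ball of radius $r$ around its center. An upward and a downward pass compute an average over the tree in $4r$ rounds.

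Let $M_s$ average over the trees for the largest such $r$ with $4r\le K(s+1)$, and let $M_s=I$ if there is none. Each tree has at least $c_0r^d\ge cV_s$ vertices, so (10) holds. Theorems 2 and 5 use only (10) and the timely availability of the averages, so they remain valid.

The passes for successive samples can be pipelined. Each edge then carries at most one vector per level, direction and round. We do not claim the sharp constant in (20) for this version.

## VI. Recursive Feasibility and Stability

The guarantees in this section are deterministic.

*Theorem 5:* Suppose Assumption 1 holds, $\rho\ge1$ and $r_l\ge KN$.

1. For every $h'>0$, Algorithm 1 uses only the disturbances in $\mathcal C(i,t)$ and satisfies the balance constraint at all times.
2. There is $c_1>0$, depending only on the plant, $\mathcal X$ and $\mathcal U$, such that the local constraints hold at all times whenever $h'=c_1h$ and all $\|w_i(t)\|\le h'$.
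3. There is $C_N$, independent of $l$, such that
$$
\|x_i(t)\|+\|u_i(t)\|+\|v_i(t)\|\le C_N\max_{j,\ t-N-n\le\tau<t}\|w_j(\tau)\|. \tag{21}
$$

*Proof.* **Feasibility:** By the support of $M_s$, the quantities in (11) and (12) depend only on $\mathcal C(i,t)$. These sets increase with $t$. Hence $f_i(t-1)$, $\psi_i(t-1)$ and the quantities in (15) also depend only on $\mathcal C(i,t)$.

The columns of $M_s$ sum to one, so (9) gives
$$
\sum_i\hat\zeta_i(t+1)=\sum_i\big(Z\hat\zeta_i(t)+\Pi w_i(t)+\hat\psi_i(t)\big).
$$
Substituting $\hat\zeta_i=\zeta_i+\Delta_i$ shows that $\sum_i\Pi f_i(t)=\sum_i\psi_i(t)$. Since $D_k\mathcal R=0$, we have $D_k=D_k\Pi^{\mathrm T}\Pi$. Summing (15) over $i$ therefore gives $\sum_iy_i(t)=\sum_iv_i(t)$. This proves item 1.

The tracking error $e_i=x_i-\Pi^{\mathrm T}\zeta_i$ satisfies
$$
e_i(t+1)=A_0e_i(t)+B_1y_i(t)+B_2\nu_i(t)+f_i(t).
$$
By (14), (15) and induction,
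$$
x_i(t)=\Pi^{\mathrm T}\zeta_i(t)+\sum_{k<n}P_kf_i(t-1-k). \tag{22}
$$
Clipping ensures $\|\zeta_i\|\le h'$, and thus $\|f_i\|\le(\|A_0\|+2)h'$. By (4), (15) and (22), the states and inputs are at most a plant-dependent constant times $h'$. A small $c_1$ gives item 2.

**Stability:** Clipping does not increase norms, and $\|\Delta_i\|\le\|\hat\zeta_i\|$. All other operations in (4), (11), (13), (15) and (22) are linear, with gains bounded independently of $l$ by (10). They involve only the last $N+n$ disturbances. This proves (21). ∎

*Remark 3:* An initial state with $\|x_i(0)\|\le c_1h$ can be treated as a disturbance at time $-1$. By (21), the undisturbed closed loop is then stable and reaches the origin within $N+n$ samples.

## VII. Examples

The following are direct evaluations of Theorems 3 and 4 for large networks.

*Tanks.* On a path the optimal shortfall is $\exp(-(1+o(1))\sqrt K\,h/\sigma)$. To leading order, halving the storage at a fixed shortfall requires four times as many rounds. On a planar grid, one round per sample gives $\exp(-\Theta(h^3))$. The leaking double tanks of [1] have a Schur matrix $A$ and fall under Case 1.

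*Double integrators.* Let the subsystems be sampled double integrators whose inputs must balance, so that $\rho=1$ and $m=2$. Up to logarithmic factors, the optimal tolerance is $h^{-1}$ on a path and $h^{-3}$ on a planar grid. On a three-dimensional grid it is $e^{-\Theta(h)}$.

*A stable plant with an unstable zero.* Let $x_i(t+1)=0.5x_i(t)+u_i(t)+w_i(t)$ and $y_i=u_i-2.5x_i$, so that $Z=3$. On grids, no fixed $K$ makes the tolerance vanish as $h$ grows. On cubic graphs of large girth, $g=2$ and (17) reads $2^K\ge9$. Three rounds per sample fail for every controller, and four suffice.

## VIII. Conclusion

For identical linear subsystems under a hard balance constraint and bounded i.i.d. disturbances, the tolerance forced by a fixed number of rounds is governed by the zero dynamics and the volume growth of the network. On large networks of uniform growth, this gives a critical dimension for marginal zeros and an exact round threshold for unstable zeros. For tanks on a path it gives a sharp exponent.

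Three questions remain open: the logarithmic factors in Case 2, the exact rate in Case 7, and the classification of one-sided constraints for general plants.
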